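# Universality of Deep Nash Equilibria in Discounted Games with a Unique Mean-Field Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted stochastic games with $n$ homogeneous players, finite state and action spaces and decoupled dynamics are considered. Each player observes its own state and the history of the empirical distribution of states (the deep state). The data do not depend on $n$, and transition probabilities may vanish. For every rational sequence $q_n\in[0,1]$ computable in time polynomial in $n$, a game with Lipschitz costs is constructed that has exactly one symmetric sequential equilibrium for each large $n$ and exactly one mean-field equilibrium from each initial distribution. Its equilibrium cost is $q_n+O(n^{-1/2})$, while its mean-field cost is zero. For rational piecewise-polynomial games with these uniqueness properties, the possible large-population limits are exactly the limit-computable reals. A second construction, with six states, affine costs and a small discount factor, is stable under perturbation of the costs. At typical deep states, its stationary symmetric equilibria either follow the mean-field strategy or draw tilings by a prescribed set of Wang tiles. Convergence of all such equilibria is therefore undecidable, even when the answer is stable under perturbation.

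## I. Introduction

Dynamic games with many similar players arise in markets, communication networks and energy systems. Their equilibria satisfy a dynamic program on the set of empirical distributions, whose size grows with the population. Mean-field games [2], [3] replace this family of problems by a single one. The replacement is justified when the finite-population equilibria approach the mean-field equilibrium.

Convergence has been proved over finite horizons through the master equation [4]–[6] and, for nondegenerate diffusions, by compactness [7]. In discrete time, [8] treats Lipschitz strategies and positive transition probabilities, and leaves degenerate transitions for future work. Vanishing transition probabilities are common, however, in models of queues, epidemics and exit. They matter because a single deviation may then be visible in the aggregate, an issue known from large repeated and dynamic games [9]–[11].

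Several failures of convergence are known. Doncel, Gast and Gaujal [12] construct trigger equilibria that have no mean-field counterpart. Cardaliaguet and Rainer [13] obtain a continuum of limit payoffs in an ergodic game. Nutz, San Martin and Tan [14] find mean-field equilibria that are not limits. All these examples involve multiple equilibria.

It is thus natural to expect uniqueness to restore convergence. Arabneydi and Aghdam [1] introduce deep Nash equilibria and seek a convergence theory that assumes no continuity of the strategies. For discounted Lipschitz games with decoupled dynamics, their Theorem 5 and Corollary 2 assert a performance gap of order $n^{-1/2}$ whenever the finite- and infinite-population Bellman equations have unique solutions.

In this paper, we determine how much these hypotheses allow. The asserted convergence is false, and the equilibrium cost can follow any polynomial-time computable function of $n$. No selection among equilibria is involved, since the mean-field equilibrium is unique even among random flows. The limit, when it exists, may be uncomputable, so no limit model with computable costs covers the whole class. We then show that, for stationary equilibria, an obstruction of this kind persists on open sets of costs.

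Some ingredients have precedents. The collapse of an equilibrium after one visible deviation is the trigger idea of [12]. Mixed strategies perform arithmetic in [15], head counts serve as registers in [16], and prices are passed between overlapping generations in [17]. Tilings are used in [18] to prove that a thermodynamic limit is undecidable. Here, one fixed game has to work for all population sizes, and every step of the computation has to be forced by incentives.

Section II states the problems, and Section III develops three tools. Sections IV and V contain the two constructions. Examples and conclusions follow in Sections VI and VII.

## II. Problem Formulation

### A. Notation

We write $[r]_+=\max(r,0)$. The set of probability measures on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$, total variation distance is $\mathrm{TV}$, and $\mathrm{Bin}(R,q)(j)$ is the binomial mass function. A real number is *limit-computable* if it is the limit of a computable sequence of rationals.

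### B. Model

Player $i\le n$ has state $x^i_t\in\mathcal X$ and action $u^i_t\in\mathcal U$, where both sets are finite. Let $\mathfrak D_t$ be the empirical distribution of state-action pairs. Its state marginal $d_t$ is the *deep state*. Initial states are i.i.d. with law $P_X$, and players move independently according to a kernel $P(y|x,u)$. Given a continuous cost $c$ and a discount factor $\beta\in(0,1)$, player $i$ minimizes

$$J_n=(1-\beta)\,\mathbb E\sum_{t\ge1}\beta^{t-1}c(x^i_t,u^i_t,\mathfrak D_t).$$

None of $P_X,P,c,\beta$ depends on $n$.

We allow negative costs and state-dependent action sets. To recover the format of [1], add a constant to $c$, and treat each inadmissible action as a copy of a fixed admissible one with a surcharge of $1$. Such copies are never played.

**Definition 1 (Elementary game).** A game is *elementary* if $P_X$, $P$ and $\beta$ are rational and each $c(x,u,\cdot)$ is built from rational constants and coordinates of $\mathfrak D$ by addition, multiplication and maximum. In particular, $c$ is Lipschitz.

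### C. Admissible strategies

A strategy draws $u^i_t$ from a law $g_t(\cdot|x^i_t,h)$, where $h=d_{1:t}$ is the public history. Only pairs $(x,h)$ with $d_t(x)>0$ are considered.

**Definition 2 (Deep Nash equilibrium).** A strategy is a *deep Nash equilibrium* (DNE) if it is optimal from every $(x,h)$ when all other players use it. It is *stationary* if it depends only on $(x,d_t)$, and *strict* if the optimal action is always unique. Its unnormalized value is denoted by $V(x,h)$.

**Definition 3 (Mean-field equilibrium).** A *mean-field equilibrium* (MFE) from $m\in\mathcal P(\mathcal X)$ is an adapted process $\mathfrak M_t\in\mathcal P(\mathcal X\times\mathcal U)$, on some filtered probability space, with two properties. Its state marginals satisfy $m_1=m$ and $m_{t+1}=\sum_{x,u}\mathfrak M_t(x,u)P(\cdot|x,u)$. Moreover, $\mathfrak M_t$ charges only minimizers in

$$v_t(x)=\min_u\Big\{c(x,u,\mathfrak M_t)+\beta\sum_yP(y|x,u)\,\mathbb E_t v_{t+1}(y)\Big\},\tag{1}$$

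where $v$ is the bounded solution. For $m=P_X$, its cost is $\hat J=(1-\beta)\mathbb E\sum_xP_X(x)v_1(x)$.

Random flows are allowed, as in [7], which makes uniqueness a stronger property. The *mean-field Bellman equation* of [1] is (1) in feedback form. It asks for a bounded $\hat V(x,m)$ and a law $s(\cdot|x,m)$ that charges only minimizers at every $(x,m)$. Each solution generates an MFE from every $m$. The solutions of the finite-population Bellman equation of [1] are the stationary DNE.

**Definition 4 (Doubly unique game).** A game is *doubly unique* if it has exactly one DNE for every large $n$, exactly one MFE from every $m$, and exactly one solution of the mean-field Bellman equation.

**Problem 1.** Which behaviors of the equilibrium cost $J_n$ are possible in doubly unique elementary games?

**Problem 2.** Can convergence of the stationary DNE be decided from the model, at least when the answer is stable under perturbation of the costs?

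### D. Main contributions

1. Every polynomial-time sequence in $[0,1]$ is, up to $O(n^{-1/2})$, the cost sequence of a doubly unique elementary game with $\hat J=0$ (Theorem 1).
2. For that class, the possible limits and the degree of unsolvability of the convergence problem are identified exactly (Corollary 1).
3. Every set of Wang tiles is realized by the stationary DNE of a six-state game and of all games with nearby costs. This answers Problem 2 in the negative (Theorem 2 and Corollary 2).

Both constructions use actions that change the support of the next state. Proposition 1 shows that this feature is necessary for them.

## III. Dynamics of the Finite-Population Game

The first lemma says that one player's move is visible only if other players rarely make it. Fix a history and a common strategy, and tag a player in state $x$. Let $\mathbb P_{x\to y}$ be the law of the next deep state when that player lands in $y$.

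**Lemma 1.** Let $y\ne y'$. Let $R$ be the number of other players from $x$ that land in $\{y,y'\}$, and let $q$ be the probability that such a player lands in $y'$. Then

$$\mathrm{TV}(\mathbb P_{x\to y},\mathbb P_{x\to y'})\le\mathbb E\max_j\mathrm{Bin}(R,q)(j).$$

If $q\le\frac12$, the right side is at most $1-\frac12\mathbb P(\text{another player from }x\text{ lands in }y')$.

*Proof.* Condition on all other landing states, without distinguishing $y$ from $y'$ for players coming from $x$. The two deep states are then the same function of $Z$ and of $Z+1$, where $Z$ has law $b=\mathrm{Bin}(R,q)$. By unimodality, the laws of $Z$ and $Z+1$ are at distance $\max_jb(j)$.

For $0<j<R$, one has $b(j-1)b(j+1)\ge b(j)^2/4$. Hence $b(j-1)+b(j+1)\ge b(j)$, and $b(j)\le\frac12$. If $q\le\frac12$ and $R\geq1$, then also $b(R)\le\frac12$. Therefore $\max_jb(j)\le\max\{b(0),\frac12\}\le1-\frac12(1-b(0))$. ∎

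The second lemma lets a fixed cost function depend on $1/n$ in expectation. Let $S$ be a set of states with a single action, and let $\Phi_x(d,z)$, $x\in S$, be polynomials of degree at most $R$ in $z$. Split each $x\in S$ into copies $(x,\omega)$, where $\omega\in\{\pm1\}^R$ is drawn uniformly at every transition into $S$. Define the cost of $(x,\omega)$ by replacing each $z^j$ in $\Phi_x$ with $Z_1\cdots Z_j$, where

$$Z_l=\omega_l\sum_{x'\in S,\ \omega'}\omega'_l\,d(x',\omega').$$

The argument $d$ of $\Phi_x$ is taken with the signs summed out.

**Lemma 2.** At any time $t\ge2$, the cost of a player in $x\in S$, averaged over the newly drawn signs, is $\Phi_x(d_t,1/n)$. Along a mean-field flow it is $\Phi_x(m_t,0)$.

*Proof.* Given the past and the unsigned states, $Z_1,\dots,Z_R$ are independent. Each has mean $1/n$, contributed by the player's own sign. In a mean-field flow the signs are exactly balanced for $t\ge2$, so $Z_l=0$. ∎

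The third lemma stores a computation in head counts. A *program* has a finite set of *cells*, a finite set $\mathcal E$ of *instructions*, and integer polynomials $G_e$ ($e\in\mathcal E$), $H$, $\chi_1$, $\chi_2$ in $(k,n)$. Here the *configuration* $k$ lists the numbers of tokens in the cells, with total at most $n$.

Instruction $e$ moves one token from its source cell to its target cell, and is *enabled* when $G_e>0$. Source cells are called *pools*. A *step* executes one enabled instruction. A *multistep* executes a nonempty multiset of enabled instructions simultaneously. The *walk* takes uniformly chosen steps and halts when nothing is enabled. A configuration is *valid* if $H=0$, and a valid configuration with $\chi_a=1$ is a *gate of type $a$*.

**Lemma 3.** Let $q_n\in[0,1]$ be rational and computable in time polynomial in $n$. From the algorithm and its time bound one can construct a program and a rational vector $\nu\ge0$ on the cells, of total mass $\frac12$ and positive on pools, with the properties below for all large $n$. Call $k$ *initial* if $\|k-n\nu\|_\infty\le n^{2/3}$ and $k$ vanishes wherever $\nu$ does. Call it *reachable* if a walk from an initial configuration can visit it.

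1. $H\ge0$ at all configurations. At valid ones, $(\chi_1,\chi_2)$ is $(0,0)$, $(1,0)$ or $(0,1)$. No cycle of multisteps through valid configurations contains a gate.
2. Reachable configurations are valid, lie within $O(n^{2/3})$ of $n\nu$, and lie on no cycle of steps. If several instructions are enabled at one of them, they have the same source and the same $G_e$.
3. Initial and halting configurations are not gates. Along a walk from an initial configuration, the gate types alternate, starting with type $1$.
4. Reachable gates have labels in $\{0,1\}$. Let $w(k)$ be the probability that the first gate strictly after $k$ exists and has label $1$. Then $w=0$ at gates with label $1$, and $w\ge\frac12$ at gates with label $0$. At initial configurations, $|w-q_n|\le2/\sqrt n$.

*Proof.* See Appendix A. ∎

## IV. Games with a Unique Equilibrium

### A. The game

Fix a program from Lemma 3. Choose an integer $D$ larger than the degrees of its polynomials, such that $N=n^D$ bounds $|\chi_a|$, $\sum_e|G_e|$ and the number of configurations for all $n\ge2$. Set

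$$\zeta=N^{-1},\quad\kappa=N^{-3},\quad\rho=2N^{-4},\quad\theta=N^{-5},\quad\varepsilon=N^{-7}.$$

A player's initial state assigns it one of four roles.

- *Operators* are the tokens. An operator in a cell idles, or *fires* an instruction $e$ with that source. After firing, it passes through states $e^1$ and $e^2$ and then reaches the target cell.
- *Traders* belong to a market $a\in\{1,2\}$, and $b=3-a$ denotes the other market. A trader in the ready state $T_{a,0}$ stays out ($u=0$) or enters ($u=1$). It then passes through $T^u_{a,1}$ and $T^u_{a,2}$ and becomes ready again. The six sets $T_{a,j}$, with superscripts merged, are the *cohorts*.
- *Auditors* in state $A$ wait or audit. After auditing, they move to $A^1$ and then to the absorbing state $A^2$.
- *Bystanders* remain in state $B$.

Idling, staying out and waiting are the *default* actions. The law $P_X$ equals $\nu$ on the cells and gives mass $1/16$ to each of $A$, $B$, $T_{a,0}$, $T^0_{a,1}$ and $T^0_{a,2}$.

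In equilibrium, the operators will run the program very slowly, and the traders will carry its result back to the present without discounting it by $\beta$. The auditors rule out trading in the mean-field game. In the finite game they never act, because a single audit destroys the trading from which it would profit.

Let $\mu$ be half the smallest positive value of $P_X$. Let $\pi(d)=[\mu-\underline d]_+$, where $\underline d$ is the least mass of a cohort, of a pool, or of $A$. Let $f(d)=d(A^1)+d(A^2)$. The nonzero costs are:

| State or action | Cost |
|---|---|
| firing or auditing | $\pi(d)$ |
| entering | $\pi(d)+f(d)$ |
| $A^1$ | $d(A^1)-\sum_a\mathfrak D(T_{a,0},1)$ |
| $B$ | $256\,\mathfrak D(T_{1,0},1)$ |
| $e^2$ | $\Phi_e$ |
| $T^1_{a,2}$ | $\Phi_a$ |

The last two, called *settlements*, are implemented by Lemma 2 from

$$\Phi_e=d(e^2)-z-z\theta G_e,$$

$$\Phi_a=\sigma_a\big\{Q-(1-\varepsilon-\kappa\chi_a)Q'-\kappa\chi_a(1-4\tilde Q)+\zeta H\big\}.$$

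Here

$$Q=\frac{d(T^1_{a,2})-z}{d(T_{a,2})-z},\qquad Q'=\frac{d(T^1_{a,1})}{d(T_{a,1})},\qquad\tilde Q=\frac{d(T^1_{b,2})}{d(T_{b,2})},$$

and $\sigma_a$ is the product of the three denominators, which are thereby cleared. In these formulas $n$ is read as $1/z$, and $k_i$ is read as

$$z^{-1}\Big(d(i)+\sum_{e\text{ with source }i}\big(d(e^1)+d(e^2)\big)\Big).\tag{2}$$

By the choice of $D$, the expressions $\theta G_e$, $\kappa\chi_a$, $\zeta H$ and $\varepsilon$ are polynomials in $(d,z)$ divisible by $z$. The game is therefore elementary for every rational $\beta$.

The configuration at time $t$ counts operators in transit at their targets. Then (2), evaluated at time $t+2$ with $z=1/n$, is exactly the configuration at time $t$. The *net cost* of an action is its immediate cost plus the expected discounted payment that follows it in $e^2$, $T^1_{a,2}$ or $A^1$. Default actions have net cost zero.

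### B. Solution of Problem 1

**Lemma 4.** From every $m$, the only MFE uses default actions throughout. The mean-field Bellman equation has one solution, and $\hat J=0$.

*Proof.* Fix an MFE. By Lemma 2, all decisions are settled with $z=0$. The net cost of firing $e$ is $\pi_t$ plus $\beta^2$ times the mass firing $e$. It is nonnegative, and it is positive if that mass is positive. Hence nobody fires, and the pools have constant masses from time $3$ on.

Let $p_t$ be the fraction of ready traders that enter in a given market, with $p_t=0$ if there are none. Entry has net cost $\pi_t+f_t+\beta^2\sigma_a(p_t-\mathbb E_tp_{t+1})$. Here $0\le\sigma_a\le1$, and $\sigma_a=0$ implies $\pi_t>0$. A trader is ready again after three periods whatever it does. Consequently,

$$p_t\le[\mathbb E_tp_{t+1}-\pi_t-f_t]_+.\tag{3}$$

By iteration, $p_t=0$ on any event known at time $t$ on which $\pi+f$ stays above a positive constant from then on.

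Since $f$ is nondecreasing, a positive mass of audits at time $t$ implies that nobody enters at time $t+1$. Auditing would then have positive cost, whereas waiting forever is free. So nobody audits, and $\pi_t$ is constant for $t\ge3$.

If this constant is positive, then $p_t=0$ for $t\ge3$. If it is zero, a positive mass of auditors optimally waits forever. Auditing must then have nonnegative cost, which forces $p_{t+1}=0$ for $t\ge3$. In both cases (3) gives $p\equiv0$.

Conversely, all net costs are nonnegative along the default flow, so it is an MFE. If a state with a choice has zero mass, then $\pi>0$ and the default action is strictly best there. Thus $s$ is determined at every $(x,m)$, and so is $\hat V$. Starting from $P_X$, no cost is incurred. ∎

Let $\xi$ be the *reduced state*, obtained from $d$ by forgetting the signs and the traders' superscripts.

**Lemma 5.** For all large $n$ there is exactly one DNE. It depends on the history only through the current $\xi$, and nobody audits in it.

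*Proof.* Fix any DNE.

*Step 1: net costs.* Let $r_e(h)$ be the probability of firing $e$, and let $j$ be the number of operators present in its source. By Lemma 2, the net cost of firing is

$$\pi+\frac{\beta^2}{n}\big((j-1)r_e-\theta G_e\big).\tag{4}$$

Let $p_a(h)$ be the entry probability, set to zero if no trader of market $a$ is ready. The net cost of entry is

$$\pi+f+\beta^2\sigma_a\big(p_a(h)-\Psi_a(h)\big),\tag{5}$$

where $\sigma_a=(d_t(T_{a,0})-\frac1n)\,d_t(T_{a,2})\,d_t(T_{b,0})$ and

$$\Psi_a(h)=(1-\varepsilon-\kappa\chi_a)\,\mathbb E p_a(h')+\kappa\chi_a\big(1-4p_b(h)\big)-\zeta H.$$

The expectation is over the next history $h'$, given that the tagged trader enters. Note that

$$\Psi_a\le\mathbb Ep_a(h')+4\kappa N-\zeta H.\tag{6}$$

Hence $\Psi_a\le1$ at invalid configurations. The same bound holds at valid ones, where $\chi_a\in\{0,1\}$.

*Step 2: values are zero.* Operators in cells and ready traders have values at most zero, since they can use default actions forever. We claim that each of them uses some action with nonnegative net cost. This is clear if the default action is used. If $p_a=1$, it follows from (5). If an operator never idles, then some $r_e\ge1/|\mathcal E|$. In that case (4) is positive, because $|\theta G_e|\le N^{-4}$ and either $j\ge2$ or $\pi\ge\mu-1/n$.

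The infimum $\underline v\le0$ of these values over all histories therefore satisfies $\underline v\ge\beta\underline v$. So all of them vanish. It follows that every net cost (4), (5) is nonnegative, and is zero when the action is used. This gives

$$r_e=\frac{[\theta G_e-n\pi/\beta^2]_+}{j-1},\qquad p_a=\Big[\Psi_a-\frac{\pi+f}{\beta^2\sigma_a}\Big]_+.\tag{7}$$

In the degenerate cases $j\le1$ or $\sigma_a\le0$, one has $\pi\ge\mu-1/n$ and the corresponding probability is zero. In particular, $r_e$ is a function of $\xi$, only enabled instructions are fired, and the expected number of firings per period is at most $2\theta N=\rho$.

*Step 3: errors and audits stop trading.* Consider either the set of histories with $f>0$, or the set of histories with a given invalid configuration. On this set, (6) and (7) give $p_a\le[\mathbb Ep_a(h')-\zeta/2]_+$, since $f\ge1/n\ge\zeta$ or $H\ge1$. The set is left with probability at most $\rho<\zeta/2$ per period. The supremum $\bar p$ of $p_a$ on it thus satisfies $\bar p\le[\bar p+\rho-\zeta/2]_+$, and hence $\bar p=0$.

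An audit makes $f>0$ in the next period. Its net cost is therefore at least $\beta/n$, and nobody audits. Consequently, $\xi$ is a Markov chain whose kernel is the same in every DNE and is unaffected by the traders.

*Step 4: existence.* For functions $p_1,p_2$ of $\xi$, the second equation in (7) defines a continuous self-map of a finite-dimensional unit cube. Let $p^*$ be a fixed point, which exists by Brouwer's theorem. Step 3 applies to it. Under $p^*$, the probabilities $r_e$ and no audits, all net costs are nonnegative and those of the actions used are zero. By the one-shot deviation principle, this is a DNE.

*Step 5: uniqueness.* Return to the arbitrary DNE, and put $\Delta_a(h)=|p_a(h)-p^*_a(\xi)|$. By Step 3, $\Delta_a=0$ at invalid configurations. Consider the strongly connected components of the multistep graph on valid configurations, in reverse topological order. Assume $\Delta_1=\Delta_2=0$ on all components downstream of a component $K$. Let $\bar\Delta_a$ be the supremum of $\Delta_a$ over histories whose configuration lies in $K$.

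If $\chi_a=0$ on $K$, then (7) gives $\bar\Delta_a\le(1-\varepsilon)\bar\Delta_a$, so $\bar\Delta_a=0$. Otherwise, by Lemma 3(1), $K$ is a single gate of type $a$. Then $\chi_b=0$, so $\bar\Delta_b=0$, and (7) gives $\bar\Delta_a\le(1-\varepsilon-\kappa)\bar\Delta_a$. Hence $p=p^*$. ∎

Call $\xi$ *good* if its configuration is reachable, $f=0$, the cohorts and $A$ have mass at least $\mu$, and each of the two transit stages holds at most one operator in total. For large $n$, Lemma 3(2) gives $\pi=0$ at good states. A period with at most one firing leads from a good state to a good state.

**Lemma 6.** Uniformly over good states with an initial configuration, $p_1^*=q_n+O(n^{-1/2})$.

*Proof.* At a reachable halting configuration nobody fires and $p_a^*\le(1-\varepsilon)\mathbb Ep_a^*(\xi')$. Hence $p_1^*=p_2^*=0$ there.

Start from a good state whose configuration is initial or a gate, and let $b$ be the next gate type in the alternation. Let $\tau$ be the first time that a new gate or a halting configuration is reached, or that several operators have fired in one period. Before $\tau$,

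$$p_b^*(\xi)=(1-\varepsilon)\mathbb Ep_b^*(\xi').$$

In each such period someone fires with probability at least $1-e^{-\theta}\ge\theta/2$. At most $N$ steps are taken, so $\mathbb E\tau\le2N/\theta$. Given that someone fires, a second operator also fires with probability at most $\rho$. Given exactly one firing, the instruction is uniform among those enabled, by Lemma 3(2). Thus the process can be coupled with the walk up to an error probability $N\rho$. Optional stopping gives

$$p_b^*(\xi)=\mathbb Ep_b^*(\xi_\tau)+O(\varepsilon N/\theta)=\mathbb Ep_b^*(\xi_\tau)+O(1/N).\tag{8}$$

We claim that, at good states over a gate of type $a$, one has $p_a^*=0$ if the label is $0$, and $p^*_a\ge1-C/N$ if it is $1$. Proceed by backward induction over the gates. Let $p^-$ and $p^+$ be the minimum and maximum of $p_a^*$ over the good states with the given gate.

If the label is $1$, then $w=0$, so every possible next gate has label $0$. By (8), $p_b^*\le C_1/N$, where $C_1$ does not depend on $C$. Equation (7) yields

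$$p^-\ge(1-\varepsilon-\kappa)p^--\rho+\kappa(1-4C_1/N).$$

Hence $p^-\ge1-C/N$, with $C$ depending only on $C_1$.

If the label is $0$, then $w\ge\frac12$, and (8) gives $p_b^*\ge\frac13$ for large $n$. Thus $p^+\le[p^++\rho-\kappa/3]_+$, so $p^+=0$.

This proves the claim with one constant for all gates. Applying (8) at an initial configuration gives $p_1^*=w+O(1/N)$, and Lemma 3(4) completes the proof. ∎

**Theorem 1.** Let $q_n\in[0,1]$ be rational and computable in time polynomial in $n$, and let $\beta\in(0,1)$ be rational. One can construct a doubly unique elementary game with discount factor $\beta$ such that

$$\hat J=0\qquad\text{and}\qquad J_n=q_n+O(n^{-1/2}).$$

Its mean-field strategy does not depend on the mean field, and has cost zero when used by any number of players.

*Proof.* By Lemmas 4 and 5, only $J_n$ remains to be computed. All players except bystanders start with value zero. By symmetry,

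$$J_n=256(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E\big[d_1(B)\,d_t(T_{1,0})\,p_1^*(\xi_t)\big].$$

The cohort masses only rotate, so $\mathbb E|256\,d_1(B)d_t(T_{1,0})-1|=O(n^{-1/2})$ uniformly in $t$. By Hoeffding's inequality, $\xi_1$ is good and has an initial configuration with probability $1-O(1/n)$. The probability of any firing before time $t$ is at most $t\rho$. Lemma 6 now gives the result. ∎

**Remark 1.** With $q_n\equiv1$, the performance gap tends to $1$. This contradicts Theorem 5 and Corollary 2 of [1]. Their additional smallness assumption on the discount factor can also be met, since $\beta$ is arbitrary here.

**Corollary 1.** In the class of doubly unique elementary games with $\hat J=0$, the following hold.

1. A real number is $\lim_nJ_n$ for some game if and only if it is limit-computable. The necessity does not require $\hat J=0$.
2. Deciding whether $J_n\to\hat J$ is $\Pi^0_3$-complete. In particular, it is undecidable even with an oracle for the halting problem.
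3. For some game, $J_n\to\hat J$ with no computable modulus of convergence.
4. For every $r$, there is a game for which no deterministic algorithm computes $J_n$ within $1/3$ in time $O(n^r)$.

*Proof.* A stationary DNE exists for each $n$, by Kakutani's theorem applied to the optimal stationary replies to a common stationary strategy, as in [19]. The stationary DNE and their values form a semialgebraic set over $\mathbb Q$. By Tarski's decision procedure, the cost of one of them is computable from the game and $n$. For large $n$ this cost is $J_n$. This proves necessity in (1) and membership in $\Pi_3^0$ in (2).

Any computable sequence can be slowed to a polynomial-time sequence that runs through the same terms in order: let $q_n$ be the last term produced within $n$ steps. Theorem 1 therefore realizes every limit-computable number in $[0,1]$. Multiplying the bystanders' cost by an integer gives the others.

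For hardness in (2), consider a statement $\forall i\,\exists j\,\forall l\,R(i,j,l)$ with $R$ decidable. Let $j_s(i)$ be the least $j\le s$ such that $R(i,j,l)$ holds for all $l\le s$, or $s+1$ if there is none. It is eventually constant in $s$ exactly when $\exists j\,\forall l\,R(i,j,l)$. Hence the computable sequence

$$\sum_{i=1}^s2^{-i}\,\mathbb 1\big(j_s(i)\ne j_{s-1}(i)\big)$$

tends to zero exactly when the statement is true. Slow it down and apply Theorem 1.

For (3), use the sequence $2^{-i_s}$, where $i_s$ enumerates the halting set without repetition. A computable modulus would bound the stage at which any given $i$ can appear.

For (4), the time hierarchy theorem provides a set of integers decidable in time polynomial in $n$ but not in time $O(n^r)$. Let $q_n$ be its indicator. ∎

## V. Robustness to Perturbations

The game of Section IV relies on exact cancellations. The next one does not.

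### A. Solution of Problem 2

Let $\mathcal T$ be a nonempty finite set of Wang tiles. Each tile $\tau$ has labels $\lambda_x(\tau)\in\{1,\dots,L\}$ on its sides $x\in\{\mathsf E,\mathsf W,\mathsf N,\mathsf S\}$, and $\bar x$ denotes the side opposite to $x$. A *tiling* assigns tiles to lattice points so that touching sides have equal labels. By compactness, $\mathcal T$ tiles the plane exactly when it tiles every finite square. Berger [20] proved that this property is undecidable.

Set $\delta=\delta_0/L^2$ and $\beta=\delta^2$, where $\delta_0>0$ is a sufficiently small absolute rational constant. In this subsection and Appendix B, all implied constants are absolute.

The states are $\mathsf F$ (firm), $\mathsf O$ (out) and the four sides (consumers). The law $P_X$ is uniform on the five states other than $\mathsf O$, which is absorbing. A firm either chooses a tile and remains a firm, or *goes* to $\mathsf O$. A consumer in $x$ either stays, or *goes* and lands in $\bar x$ or $\mathsf O$ with probability $\frac12$ each.

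Let $\gamma$ be the mass of players that go, and put

$$a_\tau=5\mathfrak D(\mathsf F,\tau),\qquad a=\sum_\tau a_\tau,\qquad\Lambda_x=\sum_\tau a_\tau\lambda_x(\tau).$$

The costs are affine in $\mathfrak D$:

$$\begin{aligned}
c(\mathsf O)=c(\mathsf F,\mathrm{go})&=1-a,\\
c(\mathsf F,\tau)&=1-a+\beta(1-\delta+a-a_\tau+\gamma),\\
c(x,\mathrm{stay})&=\delta\Lambda_x,\\
c(x,\mathrm{go})&=\delta\Lambda_x+\tfrac\beta2\big(\delta\Lambda_x+\tfrac\delta2-a\big).
\end{aligned}$$

From now on, the actual cost is **any continuous function within $\delta^4$ of $c$** in the supremum norm, and $n\ge\delta^{-5}$.

Let $\mathcal A$ be the set of deep states with $d(\mathsf O)=0$ and $|5d(\mathsf F)-1|\le\beta$. Let $\mathcal C\subset\mathcal A$ consist of those where each consumer state has mass at least $1/10$. Call $d\in\mathcal A$ *typical* if these masses are at least $3/20$. Write $d^x$ for $d$ with one consumer moved from $x$ to $\bar x$. Given a stationary DNE, call $d$ *active* if some firm chooses a tile there with positive probability.

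**Lemma 7.** In any stationary DNE, firms use exactly one tile $\tau(d)$ at each active $d\in\mathcal C$. If also $d^x\in\mathcal C$, then $d^x$ is active and $\lambda_x(\tau(d))=\lambda_{\bar x}(\tau(d^x))$.

*Proof.* See Appendix B. ∎

**Theorem 2.** For every such cost and every $n\ge\delta^{-5}$, the following hold.

1. From every $m$ there is exactly one MFE. In it, firms go at once and consumers always stay.
2. If $\mathcal T$ tiles $\{0,\dots,n\}^2$, there is a strict stationary DNE with $J_n\le\hat J-1/6$.
3. Fix a stationary DNE and a typical $d$. Either play from $d$ follows the mean-field strategy forever, or the tiles used at the states
$$d+\tfrac in(\mathbb 1_{\mathsf W}-\mathbb 1_{\mathsf E})+\tfrac jn(\mathbb 1_{\mathsf S}-\mathbb 1_{\mathsf N}),\qquad0\le i,j\le n/20,$$
form a tiling of this square.

Consequently, $J_n\to\hat J$ along every sequence of stationary DNE if and only if $\mathcal T$ does not tile the plane.

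*Proof.* The perturbation changes any discounted total cost by $O(\beta^2)$. Also, $1/n\le\beta^2$.

(1) Against a fixed flow, choosing a tile costs at least $\beta(1-\delta)-O(\beta^2)$ more than going at once. Hence $a\equiv0$. For a consumer, going then costs at least $\beta\delta/4-O(\beta^2)>0$ more than staying forever. This proves the claim and gives $\hat J=1/5+O(\beta^2)$.

(2) Let consumers always stay. On $\mathcal A$, let firms choose the tile at the point $(nd(\mathsf W),nd(\mathsf S))$. Elsewhere, let them go.

Outside $\mathcal A$, at most one firm remains after any one-shot deviation, so play never returns to $\mathcal A$. The comparisons in (1) then hold up to $O(1/n)$.

On $\mathcal A$, a firm that changes its tile loses $\beta(1+O(\beta))$. A firm that goes saves $\beta(1-\delta)$, but makes $a=0$ from the next period on. It loses $\beta(\delta+O(\beta))$ in total. Finally, consider a consumer in $x$ facing the label $\lambda$. The matching rule gives it the same label if it lands in $\bar x$. By going, it therefore loses

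$$\tfrac\beta2\big(\delta\lambda+\tfrac\delta2-1\big)+\beta\big(\tfrac12+\tfrac12\delta\lambda-\delta\lambda\big)+O(\beta^2)=\tfrac{\beta\delta}4+O(\beta^2)>0.$$

So the strategy is a strict DNE. By Chebyshev's inequality, $\mathbb P(d_1\notin\mathcal A)\le4/(n\beta^2)\le4\delta$. On $\mathcal A$, every player pays $O(\delta L)$ per period. Thus $J_n=O(\delta L)$, which is below $\hat J-1/6$.

(3) If $d$ is active, Lemma 7 propagates activity and matching labels over the square, which lies in $\mathcal C$. Otherwise all firms go, $a$ vanishes forever, and consumers stay by the comparison in (1).

If $\mathcal T$ tiles the plane, (2) prevents convergence. If it does not, the second alternative in (3) is impossible for large $n$. The state $d_1$ is typical with probability tending to one, so $J_n\to\hat J$ by the law of large numbers and continuity of the cost. ∎

**Corollary 2.** No algorithm decides whether the costs of all stationary DNE converge to $\hat J$, given a six-state elementary game with affine costs and a unique MFE from every $m$. This remains true if the algorithm is also given a positive radius within which continuous perturbations of the costs preserve both that uniqueness and the answer.

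*Proof.* Combine Theorem 2 with Berger's theorem. ∎

### B. Action-independent supports: A special case

The next statement is a discrete counterpart of the results in [7], [9], [10]. It is included to locate the source of the phenomena above.

**Proposition 1.** Suppose that the support of $P(\cdot|x,u)$ does not depend on $u$. If all MFE from $P_X$, including random ones, have the same cost $\hat J$, then $J_n\to\hat J$ along every sequence of DNE.

*Proof.* See Appendix C. ∎

## VI. Examples

**Example 1.** Let $q_n$ be the indicator of the primes. Theorem 1 gives a fixed game whose unique equilibrium cost tends to $1$ along prime population sizes and to $0$ along composite ones. If $q_n$ instead indicates that both $n$ and $n+2$ are prime, the cost converges to the mean-field cost exactly when there are finitely many twin primes.

**Example 2.** Jeandel and Rao [21] give eleven tiles that tile the plane, but never periodically. The corresponding game has six states and twelve actions. For every large $n$, it has a strict stationary DNE whose cost is at least $1/6$ below the mean-field cost. For any fixed nonzero lattice vector and all large $n$, no pattern in Theorem 2(3) has that vector as a period, since compactness would otherwise give a periodic tiling. Stationary cooperation in this game thus requires strategies that are aperiodic in the head counts.

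## VII. Conclusions

In discounted finite games with deep-state sharing, uniqueness at both the finite and the infinite population level allows the equilibrium cost to follow any polynomial-time sequence. For stationary equilibria, convergence is undecidable even when the answer is stable under perturbation of the costs.

These results concern symmetric equilibria, an infinite horizon and action-dependent supports. In Theorem 1, the number of states depends on the sequence and no robustness is claimed. Whether Lasry–Lions monotonicity excludes such universality is not settled here.

## Appendix A: Proof of Lemma 3

*A register machine.* Consider machines with finitely many integer registers and finitely many locations. Each location holds one command:

- add $\pm1$ to a register;
- branch on whether an integer polynomial in the registers and $n$ is positive;
- branch on a fair coin;
- announce a gate of type $1$ or $2$;
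- halt.

We may assume that no location jumps directly to itself.

Such a machine simulates a Turing machine with $O(\log n)$ work space, using a fixed number of registers of size $O(\sqrt n)$. This is the standard simulation of tape by counters [22], applied to blocks of $l=\lfloor\frac12\log_2n\rfloor$ bits. To read its input, the machine uses polynomial branches to count up to $\lfloor\sqrt n\rfloor$ and $n-\lfloor\sqrt n\rfloor^2$.

For $0\le Y<2^l$, the statement $Y<2^lq_n$ is decidable in time polynomial in $n$. By the tableau construction [23], its truth value is the output of a circuit of size polynomial in $n$, whose wiring is computable from $(n,Y)$ in space $O(\log n)$. We may take all internal nodes, including the output, to be two-input NOR nodes, and all leaves to be $0$.

The machine draws $Y$ uniformly and starts at the output node. At a NOR node it announces a gate, with types alternating from $1$, and moves to one of the two inputs by a coin toss. At a leaf it halts. Label each announcement by the Boolean value of its node. A node of value $1$ has two inputs of value $0$, and a node of value $0$ has an input of value $1$. The output equals $1$ with probability $\lceil2^lq_n\rceil/2^l$. This gives the alternation in (3) and all of (4).

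Cycles through a gate must also be excluded when the registers hold arbitrary integers. Add clock registers $c_0,\dots,c_r$, changed only by the following routine, a copy of which is the only way into each gate command. The routine finds the least $j<r$ with $c_j^2<n$, or takes $j=r$ if there is none. It increments $c_j$ and lowers every positive $c_i$ with $i<j$ to zero.

Each complete call increases $(c_r,\dots,c_0)$ lexicographically. A cycle through a gate contains at least one call, and only complete ones, so no such cycle exists. For a sufficiently large fixed $r$, the clock registers remain $O(\sqrt n)$ on actual runs.

*The program.* The cells are a bank, a reference cell, a start cell and the working cells. There are two working cells for each register (the register and its shadow), one for each location $\ell$, and an auxiliary location $\ell^+$ for each addition command. Give the bank mass $\frac14$ and the start cell mass $0$. Divide the remaining $\frac14$ equally among the reference and working cells.

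The *content* of working cell $i$ is $s_i=k_i-k_{\rm ref}$. It is changed by exchanging a token with the bank, or with another location cell. The current location has content $1$ and all other locations have content $0$.

For integer polynomials $F,F_1,\dots,F_j$, the condition "$F>0$ and all $F_i=0$" is equivalent to

$$F-(1+F^2)\textstyle\sum_iF_i^2>0.$$

Every enabling condition below has this form.

While $k_{\rm start}=0$, the program takes the first working cell whose content differs from its starting value and corrects it by one unit. When all contents are correct, it moves one token from the bank to the start cell.

Every other instruction requires $k_{\rm start}=1$ and content $1$ at its own location. A branch or gate command moves a token to the cell of the next location. A coin toss consists of two such instructions with identical guards. Adding $\epsilon=\pm1$ to a register with content $s$ and shadow content $s'$ takes four steps:

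1. At $\ell$, if $s=s'$, add $\epsilon$ to $s$.
2. At $\ell$, if $s-s'=\epsilon$, move to $\ell^+$.
3. At $\ell^+$, if $s-s'=\epsilon$, add $\epsilon$ to $s'$.
4. At $\ell^+$, if $s=s'$, move to the next location.

Let $H$ be $k_{\rm start}$ times the sum of the squares of

$$k_{\rm start}-1,\qquad\sum_\ell s_\ell-1,\qquad\sum_\ell s_\ell^2-1,$$

and, for each register, of

$$(s-s')\Big(s-s'-\sum_\ell\epsilon_\ell s_\ell\Big).$$

The sums include auxiliary locations. The coefficient $\epsilon_\ell$ is the amount that the command containing $\ell$ adds to this register. Let $\chi_a$ be $k_{\rm start}$ times the sum of $s_\ell$ over gate locations of type $a$.

The start cell is not a source, so $k_{\rm start}=1$ throughout any valid cycle containing a gate. From a valid configuration with $k_{\rm start}=1$, a multistep with several executions makes a location content negative, or takes some $s-s'$ outside $\{0,\epsilon\}$. Its result is invalid. A valid cycle containing a gate would therefore be a cycle of the machine, which the clock excludes. This proves (1).

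From an initial configuration, initialization takes $O(n^{2/3})$ steps. The program then follows the machine, which halts for every coin sequence and keeps its registers of size $O(\sqrt n)$. This proves (2) and the rest of (3). ∎

## Appendix B: Proof of Lemma 7

Let $\bar a_\tau(d)$, $\bar a(d)$, $\bar\Lambda_x(d)$ and $\bar\gamma(d)$ be expectations under the equilibrium actions at $d$. The number of firms never increases. At all states reachable from $\mathcal A$, one therefore has $0\le\bar a\le1+\beta$. Since the costs are bounded,

$$V(\mathsf F,d)=1-\bar a(d)+O(\beta),\quad V(\mathsf O,d)=1-\bar a(d)+O(\beta),\quad V(x,d)=\delta\bar\Lambda_x(d)+O(\beta).\tag{9}$$

Fix an active $d\in\mathcal C$, and let $d'$ be the next deep state.

*Firms.* Let $\tau$ be a tile used at $d$. It is at least as good as going. Insert (9) into this comparison and divide by $\beta$ to obtain

$$1-\delta+(\bar a-\bar a_\tau)(d)+\bar\gamma(d)\le\mathbb E_{\mathsf F\to\mathsf F}\bar a(d')-\mathbb E_{\mathsf F\to\mathsf O}\bar a(d')+O(\beta).\tag{10}$$

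The error term includes the perturbation and the firm's own effect on $\mathfrak D$. The right side is at most $1+O(\beta)$. Hence

$$\bar a-\bar a_\tau=O(\delta),\quad\bar\gamma=O(\delta),\quad\mathbb E_{\mathsf F\to\mathsf F}\bar a(d')\ge1-O(\delta),\quad\mathbb E_{\mathsf F\to\mathsf O}\bar a(d')=O(\delta).$$

Every occupied state has mass at least $1/10$, so each player goes with probability $O(\delta)$. Thus $\bar a_\tau=1-O(\delta)$ for every tile used, and only one tile $\tau(d)$ can be used.

The last two estimates give $\mathrm{TV}(\mathbb P_{\mathsf F\to\mathsf F},\mathbb P_{\mathsf F\to\mathsf O})\ge1-O(\delta)$. By Lemma 1, the probability that any other firm goes is $O(\delta)$. There are about $n/5$ firms acting independently, so each goes with probability $O(1/n)$. Therefore

$$\bar a(d)=1+O(\beta),\qquad\bar\Lambda_x(d)=\lambda_x(\tau(d))+O(\beta L).\tag{11}$$

*Consumers.* Conditioning on one player remaining in its state changes the law of $d'$ by $O(\delta)$. Hence $\mathbb E_{x\to x}\bar a(d')\ge1-O(\delta)$ for each consumer state $x$.

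Staying is used, so it is at least as good as going. By (9) and (11), this comparison reads

$$\mathbb E_{x\to\mathsf O}\bar a(d')\le\delta\Big(\bar\Lambda_x(d)+\tfrac12+\mathbb E_{x\to\bar x}\bar\Lambda_{\bar x}(d')-2\mathbb E_{x\to x}\bar\Lambda_x(d')\Big)+O(\beta).\tag{12}$$

The right side is $O(\delta L)$, so $\mathrm{TV}(\mathbb P_{x\to x},\mathbb P_{x\to\mathsf O})\ge1-O(\delta L)$. By Lemma 1, the probability that another consumer from $x$ lands in $\mathsf O$ is $O(\delta L)$. The probability that another one goes is at most twice as large. Summing over the states, the probability that anyone goes at $d$ is $O(\delta L)$.

*Matching labels.* It follows that, with probability $1-O(\delta L)$, one has $d'=d$ under $\mathbb P_{x\to x}$ and $d'=d^x$ under $\mathbb P_{x\to\bar x}$. The left side of (12) is nonnegative. Dividing by $\delta$ and using (11) gives

$$\bar\Lambda_{\bar x}(d^x)\ge\lambda_x(\tau(d))-\tfrac12-O(\delta L^2)\ge\lambda_x(\tau(d))-\tfrac23>0.$$

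Thus $d^x$ is active. If $d^x\in\mathcal C$, then (11) also holds there. The labels are integers, so $\lambda_{\bar x}(\tau(d^x))\ge\lambda_x(\tau(d))$. The same argument for a consumer in $\bar x$ at $d^x$ gives the reverse inequality. ∎

## Appendix C: Proof of Proposition 1

Let $\mathcal X_t$ be the set of states reachable at time $t$ from the support of $P_X$. It does not depend on the actions. The positive transition probabilities have a positive minimum. Hence there are constants $b_t>0$ such that $d_t(x)\ge b_t$ for all $x\in\mathcal X_t$ with probability tending to one, uniformly over strategies.

Given a DNE, put $\mathfrak M_t(x,u)=d_t(x)g_t(u|x,d_{1:t})$. Let $v_t(x)=V(x,d_{1:t})$, set to zero at empty states, and let $w_t=\mathbb E[v_{t+1}|d_{1:t}]$.

On the event above, apply Lemma 1 to $x\in\mathcal X_t$ and two of its possible successors. The parameter $q$ is bounded away from $0$ and $1$, and $R\to\infty$ in probability. So the laws $\mathbb P_{x\to y}$ are within $o(1)$ of each other, and hence of the unconditional law of $d_{t+1}$. Also, $\mathfrak D_t-\mathfrak M_t\to0$ in conditional probability, even when one player deviates. The Bellman equation therefore gives

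$$v_t(x)=\min_u\Big\{c(x,u,\mathfrak M_t)+\beta\sum_yP(y|x,u)w_t(y)\Big\}+o(1),\qquad x\in\mathcal X_t,$$

and every action used is within $o(1)$ of the minimum. Moreover, $d_{t+1}-\sum_{x,u}\mathfrak M_t(x,u)P(\cdot|x,u)\to0$ in probability.

The process $(\mathfrak M_t,v_t,w_t)_{t\ge1}$ is bounded, so every subsequence has a further subsequence that converges in law. The identities $\mathbb E[(v_{t+1}-w_t)\varphi]=0$, for continuous functions $\varphi$ of the process up to time $t$, pass to the limit. Thus $w_t=\mathbb E_tv_{t+1}$ in the filtration generated by the limit.

The limit satisfies (1) on the sets $\mathcal X_t$. These equations form a closed system with a unique bounded solution, so the limit flow is an MFE from $P_X$. Finally, $J_n=(1-\beta)\mathbb E\sum_xd_1(x)v_1(x)$ converges along the subsequence to the cost of that MFE, which is $\hat J$. ∎
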